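\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{defi}{Definition}
\newtheorem{theo}{Theorem}
\newtheorem{coro}{Corollary}
\newtheorem{prop}{Proposition}
\newtheorem{lemm}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\bF}{\mathbb{F}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\Dm}{\Delta_{\max}}
\newcommand{\Dp}{\Delta^{\mathrm{pub}}}
\newcommand{\Gc}{\Gamma_{\mathrm{mc}}}
\newcommand{\Gn}{\Gamma_{\mathrm{ln}}}
\newcommand{\KL}{\mathrm{KL}}

\begin{document}

\title{An Almost Maximal Secrecy Gap in Lossy Source-Channel Wiretapping Between Channels with Nearly Equal Mutual Informations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Lossy transmission of a source over a wiretap channel, with side information at the receivers, is studied. The inner and outer bounds of Villard, Piantanida and Shamai for this problem differ by a rate constraint and by a Markov chain. It is shown that the Markov chain alone can account for almost the whole range of the equivocation. Given any $\eta,\varepsilon\in(0,1)$ and $K\ge1$, we construct a finite source, a distortion measure, and two wiretap channels whose mutual informations agree within $\varepsilon$ for all inputs and auxiliary variables. On the first channel, uncoded transmission has zero distortion and attains at least a fraction $1-\eta$ of the maximal equivocation. On the second, codes of vanishing distortion attain at most a fraction $\eta$, even with $K$ channel uses per symbol and an unlimited one-way public link. It follows that the Markov chain cannot be imposed in the outer bound, even if the secrecy capacity is replaced there by any nondecreasing function of it. We then give single-letter bounds on the least channel parameter with which the chain can be imposed. This parameter is found exactly for deterministic encoders on all channels, and for arbitrary encoders on a range of erasure/binary symmetric channels.
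\end{abstract}

%==============================================================================
\section{Introduction}

Suppose that a sensor (Alice) has to describe its measurements to a second one (Bob) over a noisy medium, within a prescribed distortion. A third sensor (Eve) overhears the transmission, and both receivers may hold measurements correlated with those of Alice. She wants Eve to remain as uncertain as possible. A natural design extracts as many secret bits as the channel allows, and spends them on the most sensitive part of the description. This paper asks how much that design can lose, and what one must know about the channel in order to tell.

The wiretap channel and its secrecy capacity are due to Wyner~\cite{wyner} and to Csisz\'ar and K\"orner~\cite{ck}. Lossy transmission over such channels was studied by Yamamoto~\cite{yamamoto}, and by Merhav~\cite{merhav}, who proved a separation theorem when both observations of Eve are degraded. Villard and Piantanida~\cite{vp} treated arbitrary side information with a public noiseless channel, and G\"unl\"u \emph{et al.}~\cite{gunlu} added a secret key. For the general problem, Villard, Piantanida and Shamai~\cite{vps} derived an inner and an outer bound. Their full paper~\cite{vpsj} keeps the same outer bound and adds a hybrid digital/analog scheme. They single out two differences between the bounds: a rate constraint on the common layer, and a Markov chain between the two source layers. They also give a lossless example in which uncoded transmission beats the inner bound. That example is caused by the first difference only, and it disappears once a public link is available (Section~\ref{sec:special}). To our knowledge, it has remained open whether the second difference is an artifact of the converse proof.

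In this paper, we show that it is not, and that its effect can be almost as large as possible. We construct two channels which are nearly identical in terms of mutual information. For a suitable source and distortion measure, the inner bound of~\cite{vps} gives almost no secrecy on both, and the outer bound allows almost perfect secrecy on both. The outer bound is nearly exact on one channel, and the inner bound on the other. To do better, a bound must therefore be sensitive to something that distinguishes these channels. We give such an outer bound, and we examine how far its channel parameter can be lowered.

The construction exploits the difference between comparing channels by mutual information~\cite{km} and comparing them by degradation~\cite{blackwell}. This difference has been used for other purposes, in computationally secure wiretap coding~\cite{ikls} and in the recent construction of bound information~\cite{pgr}. Section~\ref{sec:main} states the results, and Section~\ref{sec:special} lists cases in which the Markov chain costs nothing. The proofs occupy Sections~\ref{sec:p1}--\ref{sec:p3}. Section~\ref{sec:example} treats a binary channel.

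\subsection*{Notations}
Alphabets are finite, and $\log$ is in base $2$. We write $x_i^n=(x_i,\dots,x_n)$, $x^n=x_1^n$ and $[x]_+=\max(x,0)$. Markov chains are written $U-V-A$. The subscript in $I_P(\cdot\,;\cdot)$ is the law of the channel input. The binary entropy function is $h_2$, and $\KL$ is the relative entropy. An output $Z$ is \emph{less noisy} than $Z'$ if $I(T;Z)\ge I(T;Z')$ whenever $T-X-(Z,Z')$. It is \emph{more capable} if $I_P(X;Z)\ge I_P(X;Z')$ for all $P$.

%==============================================================================
\section{Problem Definition and Main Results}
\label{sec:main}

\subsection{Problem Definition}

The model is that of~\cite{vps}. The triples $(A_i,B_i,E_i)$ are i.i.d., and their components are seen by Alice, Bob and Eve, respectively. A memoryless channel $W=p(yz|x)$ delivers $Y$ to Bob and $Z$ to Eve. A code consists of a stochastic encoder $A^n\mapsto X^m$ and a decoder $(Y^m,B^n)\mapsto\hat A^n$. The distortion $d(a,\hat a)$ is finite and nonnegative. We allow any finite reconstruction alphabet. This adds no generality, since one may add source letters of probability zero and duplicate reconstruction letters.

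\begin{defi}
For $k>0$, the tuple $(k,D,\Delta)$ is \emph{achievable} if, for every $\xi>0$, some code satisfies
\[
\frac mn\le k+\xi,\qquad \frac1n\sum_{i=1}^n\bE\, d(A_i,\hat A_i)\le D+\xi,\qquad \frac1nH(A^n|E^nZ^m)\ge\Delta-\xi .
\]
The supremum of such $\Delta$ is denoted by $\Delta_W(k,D)$. A \emph{public link} is an extra input $X_0\in\{0,1\}^\ell$ in each channel use, which both receivers see without noise. The supremum over $\ell$ of the resulting equivocation is denoted by $\Dp_W(k,D)$. Empty suprema equal $-\infty$.
\end{defi}

Clearly $\Delta_W\le\Dp_W\le H(A|E)$. We recall the known bounds. By \cite[Theorem~1]{vps}, proved in full in \cite[Theorem~2]{vpsj}, $(k,D,\Delta)$ is achievable if there are variables $U-V-A-(B,E)$ and $Q-T-X-(Y,Z)$, and a function $\hat A$, such that
\begin{align}
I(U;A|B)&\le kI(Q;Y), \label{eq:common}\\
I(V;A|B)&\le kI(T;Y),\qquad \bE\, d(A,\hat A(V,B))\le D, \label{eq:rate}\\
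\Delta&\le H(A|UE)-\Big[I(V;A|B)-I(U;A|B)-k\big(I(T;Y|Q)-I(T;Z|Q)\big)\Big]_+ . \label{eq:equiv}
\end{align}
The outer bound (\cite[Theorem~2]{vps}, \cite[Theorem~1]{vpsj}) is obtained by deleting~\eqref{eq:common} and weakening the first chain to $(U,V)-A-(B,E)$.

For two outputs $Y',Y''$ with the same input, let
\[
C_s(Y',Y'')=\max_{T-X-(Y',Y'')} I(T;Y')-I(T;Y'').
\]
The secrecy capacity of $W$ is $C_s(W)=C_s(Y,Z)$~\cite{ck}. On the source side, let
\begin{equation}\label{eq:phi}
\Phi(\rho,D)=\max\Big\{H(A|UE)-\big[I(V;A|UB)-\rho\big]_+\Big\},
\end{equation}
where the maximum is over $U-V-A-(B,E)$ and $\hat A$ with $\bE\, d(A,\hat A(V,B))\le D$. By the support lemma, the alphabets of $U$ and $V$ can be bounded in terms of that of $A$. Hence $\Phi$ is upper semicontinuous. It is also nondecreasing in both arguments.

With a public link, take $X_0$ uniform, $Q=X_0$ and $T=(T^*,X_0)$, where $T^*$ attains $C_s(W)$ independently of $X_0$. Both rate constraints hold once $k\ell\ge H(A)$, and the inner bound gives
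\begin{equation}\label{eq:inner}
\Dp_W(k,D)\ge\Phi(kC_s(W),D).
\end{equation}
The right-hand side is also an upper bound on what \eqref{eq:common}--\eqref{eq:equiv} can give, with or without the link. Thus, with a public link, only the Markov chain separates the two bounds. Operationally, $\Phi(\rho,D)$ is the best equivocation with a public link and $\rho$ secret bits per source symbol (Proposition~\ref{prop:special}).

\subsection{Main Results}

The first theorem is our main result. It is proved in Section~\ref{sec:p1}.

\begin{theo}[Two Channels]\label{th:twin}
For each $\eta\in(0,1)$ there is a number $\Dm\ge1$ with the following property. For all $K\ge1$ and $\varepsilon\in(0,1)$, there exist a source with $B$ constant and $H(A|E)=\Dm$, a $\{0,1\}$-valued distortion measure, and channels $W:X\mapsto(Y,Z)$ and $W^\circ:X\mapsto(Y^\circ,Z)$ with the same $p(z|x)$, such that:
\begin{enumerate}
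\item[(i)] for every law of $(Q,T,X)$, with $(Q,T)-X-(Y,Y^\circ)$,
\[
\big|I(T;Y|Q)-I(T;Y^\circ|Q)\big|\le\varepsilon ;
\]
moreover, $W^\circ$ is degraded, $C_s(W^\circ)\le\Dm$ and $C_s(W)\le\Dm+\varepsilon$;
\item[(ii)] uncoded transmission over $W$ gives $\Delta_W(1,0)\ge(1-\eta)\Dm$;
\item[(iii)] for all $k\le K$ and $D\ge0$,
\[
\Dp_{W^\circ}(k,D)\le\Phi(K\Dm,D)\le(\eta+D)\Dm .
\]
\end{enumerate}
\end{theo}

Note that $\Dm$ is fixed before $K$ and $\varepsilon$. By Lemma~\ref{lem:replace} below, (i) extends to blocks of $m$ channel uses, with error $m\varepsilon$.

\begin{coro}\label{cor}
(a) For no nondecreasing $f:\mathbb R_+\to\mathbb R_+$ does $\Delta_W(k,D)\le\Phi(kf(C_s(W)),D)$ hold for all sources, distortion measures and channels. In particular, the outer bound of~\cite{vps} becomes false if $U-V-A$ is imposed.

(b) On $W^\circ$, that outer bound contains the tuple $(1+\varepsilon,\,0,\,(1-\eta)\Dm-\varepsilon)$ whenever its last entry is nonnegative. For $K\ge2$, the true equivocation at this rate and distortion is at most $\eta\Dm$.
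\end{coro}

\begin{IEEEproof}
For (a), take $\eta=1/3$ and $K\ge1$ with $K\Dm\ge f(\Dm+1)$. Then
$\Phi(f(C_s(W)),0)\le\Dm/3<\Delta_W(1,0)$. Part (b) is checked at the end of Section~\ref{sec:p1}.
\end{IEEEproof}

The obstruction is not specific to \eqref{eq:common}--\eqref{eq:equiv}. Take $K=k=2$ and $D=0$, and consider any bound whose values on $W$ and $W^\circ$ differ by at most $\omega$. If it is an outer bound, it is at least $(1-\eta)\Dm-\omega$ on $W^\circ$. If it is an inner bound, it is at most $\eta\Dm+\omega$ on $W$. Hence every bound that is continuous in the mutual informations of (i), uniformly in the alphabets, misses nearly the whole interval $[0,H(A|E)]$ on some instance.

The next bound, proved in Section~\ref{sec:p2}, distinguishes the two channels and supplies the first inequality of (iii). It uses an \emph{auxiliary receiver}, \emph{i.e.}, an output $Z'$ generated by some $p(z'|x,y)$. This device is borrowed from Gohari and Anantharam's work on key agreement~\cite{ga}.

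\begin{theo}[Outer Bound]\label{th:outer}
For every source, distortion measure, channel $W$ and pair $(k,D)$, there is an input law $P$ such that, for every auxiliary receiver $Z'$,
\begin{equation}\label{eq:outer}
\Dp_W(k,D)\le\Phi\big(kI_P(X;Y|Z'),D\big)+kC_s(Z',Z).
\end{equation}
If only deterministic encoders are allowed, the last term can be omitted whenever $Z$ is more capable than $Z'$.
\end{theo}

With $Z'=Y$, this shows that, for feasible $D$, the gap in~\eqref{eq:inner} is at most $\min\{H(A|E),kC_s(W)\}$. By Theorem~\ref{th:twin}, neither term can be multiplied by a constant smaller than one.

It remains to ask what should take the place of the secrecy capacity when the Markov chain is imposed.

\begin{defi}
The \emph{key value} $\kappa(W)$ is the infimum of all $\gamma\ge0$ such that $\Dp_W(k,D)\le\Phi(k\gamma,D)$ for all sources, distortion measures, $k$ and $D$. The same quantity for deterministic encoders is $\kappa_{\det}(W)$.
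\end{defi}

Thus $\kappa(W)$ is the number of secret bits per use that can replace $W$ for every source, given a public link. Define
\[
\Gc(W)=\sup_P\ \inf_{Z':\,Z\text{ more capable than }Z'} I_P(X;Y|Z'),
\]
and define $\Gn(W)$ likewise with ``less noisy''. These are variants of the intrinsic information of Maurer and Wolf~\cite{mw}, in which $Z'$ is a degraded version of $Z$. The question is close in spirit to the information of formation of Renner and Wolf~\cite{rw}.

\begin{theo}[Key Value]\label{th:value}
For every channel $W$,
\[
\kappa_{\det}(W)=\Gc(W)\le\kappa(W)\le\Gn(W).
\]
\end{theo}

The proof is in Section~\ref{sec:p3}. Its lower bound uses only uncoded transmission, without the public link.

\subsection{Idea of the Construction}

The source is a long vector, of which Eve misses one coordinate. Its checksum would therefore tell her everything. Her channel applies a sparse random linear hash, which rarely involves the missing coordinate. On $W^\circ$, Bob gets her hash and the checksum. On $W$, he gets the checksum and a hash drawn from a small family \emph{attached to that checksum}. The distortion measure asks him for a hash of this second kind.

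The families are large enough to imitate the random hash in every entropy calculation. They are also small enough that a few distinct hashes together involve almost every coordinate. A scheme with a bounded key rate must reveal a short list of possible reconstructions, and we show that such a list nearly determines the missing coordinate.

%==============================================================================
\section{Special Cases of Interest}
\label{sec:special}

We first record some situations in which the Markov chain is harmless.

\begin{prop}\label{prop:special}
Equality holds in~\eqref{eq:inner} in each of the following cases:
(a) $Z$ is a stochastically degraded version of $Y$;
(b) $Z$ is less noisy than $Y$;
(c) $Y$ is a function of $X$;
(d) $d$ is the Hamming distance and $D=0$.
\end{prop}

\begin{IEEEproof}
For (a)--(c) we apply Theorem~\ref{th:outer} with $C_s(Z',Z)=0$. In (a), let $Z'$ be the degraded copy of $Z$. Then $I(X;Y|Z')=I(X;Y)-I(X;Z)\le C_s(W)$. In (b), let $Z'=Y$. In (c), let $Z'=Z$. Then $I(X;Y|Z)=H(Y|Z)=I(T;Y)-I(T;Z)$ for $T=Y$.

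For (d), apply the outer bound of~\cite{vps} to the channel with its public link. The secrecy term equals $I(T;Y|QX_0)-I(T;Z|QX_0)\le C_s(W)$. Zero distortion forces $I(V;A|B)=H(A|B)$. We may thus replace $V$ by $A$, and the chain $U-V-A$ then holds.
\end{IEEEproof}

\begin{remark}
Case (b) also follows from \cite[Proposition~2]{vps}. Case (d) covers the counterexample of~\cite{vps}: with a public link, the digital scheme is optimal there. The lossy criterion in Theorem~\ref{th:twin} is therefore essential.
\end{remark}

%==============================================================================
\section{Proof of Theorem~\ref{th:twin} (Two Channels)}
\label{sec:p1}

We begin by removing the bracket from~\eqref{eq:phi}.

\begin{lemm}\label{lem:bracket}
If $B$ is constant, the maximum in~\eqref{eq:phi} can be restricted to $I(V;A|U)\le\rho$.
\end{lemm}

\begin{IEEEproof}
Suppose that $\rho'=I(V;A|U)>\rho$. Let $F$ be an independent bit with $\Pr\{F=0\}=\rho/\rho'$. Put $V'=(F,U,V)$. Let $U'=(F,U)$ if $F=0$, and $U'=V'$ otherwise. The distortion is unchanged, and $I(V';A|U')=\rho$. Since $I(V;A|UE)\le I(V;AE|U)=\rho'$,
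\[
H(A|U'E)=H(A|UE)-(1-\rho/\rho')I(V;A|UE)\ge H(A|UE)-(\rho'-\rho).
\]
\end{IEEEproof}

\subsubsection*{Parameters}
Put $\delta=\eta/5$. Choose an integer $b$, and then a prime $q$, such that
\[
(1-\delta/2)^b<\delta,\qquad 1+\log b\le\delta\log q .
\]
Set $\Dm=\log q$, which depends on $\eta$ only. Given $K$ and $\varepsilon$, put
\[
\rho=K\log q,\qquad \theta=2^{-(\rho+1)/\delta},\qquad L=\lceil\theta^{-1}\ln(1/\delta)\rceil .
\]
Choose positive integers $c$ and $t$ with $Lq^{1-c}\le\delta$ and $\log(1+q^c/t)\le\varepsilon/4$. The integer $N$ is chosen last. Write $\bF$ for the field with $q$ elements.

\subsubsection*{Choice of the Hashes}
Let $G$ be a random $c\times N$ matrix over $\bF$ with independent columns. With probability $\delta$, a column is drawn uniformly from $\bF^c$; otherwise it is set to zero. A column thus vanishes with probability between $1-\delta$ and $1-\delta/2$. It equals a given nonzero vector with probability $\delta q^{-c}$.

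We replace $G$ by a polynomial number of samples, as in Ahlswede's elimination technique~\cite{ahlswede}.

\begin{lemm}\label{lem:hash}
For $N$ large enough, there are matrices $G_{s,r}$, indexed by $s\in\bF$ and $1\le r\le N^2$, such that:
\begin{enumerate}
\item[(a)] in each matrix, each nonzero vector occurs as a column at most $q^{-c}N$ times;
\item[(b)] for any $b$ distinct indices $(s,r)$, at most $\delta N$ positions carry a zero column in all $b$ matrices;
\item[(c)] for every $s$ and every random vector $X$ in $\bF^N$, independent of $G$,
\[
\Big|\frac1{N^2}\sum_r H(G_{s,r}X)-H(GX|G)\Big|\le\frac\varepsilon2 .
\]
\end{enumerate}
\end{lemm}

\begin{IEEEproof}
Draw the matrices independently with the law of $G$. By Hoeffding's inequality and the union bound, (a) and (b) fail with probabilities at most
\[
q^{c+1}N^2e^{-2N(1-\delta)^2q^{-2c}}\qquad\text{and}\qquad (qN^2)^b\,e^{-2N(\delta-(1-\delta/2)^b)^2}.
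\]
For a matrix $g$ and a tuple $\mathbf x=(x_1,\dots,x_t)$ of vectors of $\bF^N$, let $\varphi(g,\mathbf x)\in[0,c\log q]$ be the entropy of the empirical law of $gx_1,\dots,gx_t$. The same two tools give
\begin{equation}\label{eq:sample}
\Big|\frac1{N^2}\sum_r\varphi(G_{s,r},\mathbf x)-\bE\,\varphi(G,\mathbf x)\Big|\le\frac\varepsilon4\qquad\text{for all }s,\mathbf x,
\end{equation}
except with probability at most $2q^{Nt+1}\exp\big(-N^2\varepsilon^2/(8c^2\log^2q)\big)$. All three probabilities vanish as $N\to\infty$. Fix matrices satisfying (a), (b) and~\eqref{eq:sample}.

Let $\mathbf X$ consist of $t$ independent copies of $X$. For fixed $g$, let $p$ be the law of $gX$, and $\hat p$ the empirical law of the $t$ images. The usual bias estimate~\cite{paninski} reads
\[
0\le H(gX)-\bE\,\varphi(g,\mathbf X)=\bE\,\KL(\hat p\|p)\le\log\big(1+\bE\,\chi^2(\hat p\|p)\big)\le\log(1+q^c/t)\le\frac\varepsilon4 .
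\]
Averaging~\eqref{eq:sample} over $\mathbf x=\mathbf X$ now gives (c).
\end{IEEEproof}

\subsubsection*{Source and Channels}
For $a\in\bF^N$, let $\sigma(a)$ be the sum of its coordinates. The source letter $A$ is uniform on $\bF^N$. Let $J$ be uniform on $\{1,\dots,N\}$ and independent of $A$. The side information $E$ consists of $J$ and of all coordinates of $A$ but the $J$-th. Equivalently, Eve knows the line $A+\bF e_J$, where $e_J$ is the unit vector. Thus $H(A|E)=\log q$.

A reconstruction letter is a triple $(s,r,y)$ with $y\in\bF^c$. Its distortion with respect to $a$ is $0$ if $s=\sigma(a)$ and $y=G_{s,r}a$, and $1$ otherwise.

The channel input is $X\in\bF^N$. In each use, the channel draws an independent copy of $G$, and an independent $R$ uniform on $\{1,\dots,N^2\}$. The outputs are
\[
Z=(G,GX),\qquad Y^\circ=(\sigma(X),G,GX),\qquad Y=(\sigma(X),R,G_{\sigma(X),R}X).
\]

\subsubsection*{Mutual Informations}
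Write $\sigma=\sigma(X)$. For any law of $(T,X)$,
\begin{align*}
I(T;Y)&=I(T;\sigma)+H(G_{\sigma,R}X|\sigma R)-H(G_{\sigma,R}X|\sigma RT),\\
I(T;Y^\circ)&=I(T;\sigma)+H(GX|\sigma G)-H(GX|\sigma GT).
\end{align*}
Apply Lemma~\ref{lem:hash}(c) to the law of $X$ given each value of $\sigma$, and then given each value of $(\sigma,T)$. The two lines differ by at most $\varepsilon$. Averaging over $Q$ gives the inequality in (i). Since $Z$ is a function of $Y^\circ$, the channel $W^\circ$ is degraded, and $C_s(W^\circ)\le\max_PH(\sigma|Z)\le\log q$. Hence $C_s(W)\le\log q+\varepsilon$.

\subsubsection*{Uncoded Transmission}
On $W$, take $X=A$ and $\hat A=Y$. The distortion is zero. If the $J$-th column of $G$ vanishes, $GA$ is constant on the line known to Eve. Therefore $H(A|EZ)\ge(1-\delta)\log q$, which proves (ii).

\subsubsection*{A Short List of Reconstructions}
We turn to the bound on $\Phi(\rho,D)$. By Lemma~\ref{lem:bracket}, it suffices to bound $H(A|UE)$ when $U-V-A-E$, $I(V;A|U)\le\rho$, and $\hat A=\hat A(V)$ has distortion at most $D$. Put
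\[
\pi(u,a)=\sum_{\hat a:\,d(a,\hat a)=0}p(\hat a|u).
\]
Let $\alpha$ be the probability of the event $\{d(A,\hat A)=0,\ \pi(U,A)\le\theta\}$. Under the law $p(u)p(a|u)p(\hat a|u)$, this event has probability at most $\theta$. Data processing for relative entropy gives
\[
\rho\ge I(\hat A;A|U)\ge\alpha\log(1/\theta)-1 .
\]
Thus $\alpha\le\delta$, and $\Pr\{\pi(U,A)\le\theta\}\le D+\delta$.

Given $U$, draw $L$ letters from $p(\hat a|U)$, independently of each other and of all other variables. Call the resulting set $\cL$. Say that $a$ is \emph{covered} if some letter of $\cL$ has zero distortion with respect to $a$. The event $\mathcal F_0$ that $A$ is not covered satisfies
\[
\Pr(\mathcal F_0)\le D+\delta+(1-\theta)^L\le D+2\delta .
\]

\subsubsection*{Equivocation Rate at Eve}
For $a\in\bF^N$, consider the letters whose hash agrees with $a$, whatever their checksum:
\[
C(a)=\{(s,r,y)\in\cL:\ G_{s,r}a=y\}.
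\]
Distinct elements of $C(a)$ have distinct indices $(s,r)$. The point $a$ is covered if and only if one of them has $s=\sigma(a)$.

The position $J$ is independent of $(A,U,\cL)$, because $(U,\cL)-A-E$ and $J$ is independent of $A$. We define two further bad events.
\begin{itemize}
\item $\mathcal F_1$: some $a'\in A+\bF e_J$ has $C(a')\not\subset C(A)$. Then, for some $(s,r,y)\in\cL$, the $J$-th column of $G_{s,r}$ is a nonzero multiple of the nonzero vector $y-G_{s,r}A$. By Lemma~\ref{lem:hash}(a), $\Pr(\mathcal F_1)\le L(q-1)q^{-c}\le\delta$.
\item $\mathcal F_2$: $|C(A)|\ge b$, and the $J$-th column of $G_{s,r}$ vanishes for all $(s,r,y)\in C(A)$. By Lemma~\ref{lem:hash}(b), $\Pr(\mathcal F_2)\le\delta$.
\end{itemize}
Suppose that none of $\mathcal F_0,\mathcal F_1,\mathcal F_2$ occurs. Then $C(a')\subset C(A)$ along the whole line, and there are two cases.

If $|C(A)|\ge b$, some letter of $C(A)$ has a nonzero $J$-th column. This letter belongs to $C(a')$ for no other point $a'$ of the line. Hence $A$ is the unique maximizer of $|C(\cdot)|$ on the line.

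If $|C(A)|<b$, note that the points of the line have distinct checksums. The checksum of each covered point is the first component of a letter of $C(A)$. Hence the line has at most $b-1$ covered points, and $A$ is one of them.

From $(E,\cL)$ we can therefore form a set of at most $b$ candidates. It consists of one maximizer of $|C(\cdot)|$ on the line, together with the covered points if there are fewer than $b$. This set contains $A$ except with probability at most $D+4\delta$. Since the line has $q$ points, Fano's inequality for lists gives
\[
H(A|UE)=H(A|UE\cL)\le1+\log b+(D+4\delta)\log q\le(D+\eta)\log q .
\]

\subsubsection*{End of Proof}
This is the second inequality of (iii). The first follows from Theorem~\ref{th:outer} with $Z'=Z$, because $I(X;Y^\circ|Z)\le\log q$.

For Corollary~\ref{cor}(b), let $(V,U)$ be the output of $W$ with input $A$, and let $\hat A=V$. Take $T=X$ uniform and $Q$ constant. As $I(X;Y^\circ)\ge\log q\ge1$, we have
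\[
I(V;A)\le I(X;Y^\circ)+\varepsilon\le(1+\varepsilon)I(X;Y^\circ).
\]
So~\eqref{eq:rate} holds on $W^\circ$ with $k=1+\varepsilon$ and $D=0$. The bracket in~\eqref{eq:equiv} is at most $\varepsilon$, by (i) and $I(X;Y^\circ)\ge I(X;Z)$. Finally, $H(A|UE)\ge(1-\eta)\log q$, as for uncoded transmission. \hfill$\blacksquare$

%==============================================================================
\section{Proof of Theorem~\ref{th:outer} (Outer Bound)}
\label{sec:p2}

We replace Eve by the auxiliary receiver, and then give its output to Bob as well. After these two steps, the single-letterization follows~\cite{vp,vps,gunlu}. The first step rests on a standard tensorization (\emph{cf.}~\cite{km,ck}).

\begin{lemm}\label{lem:replace}
Let $Y',Y''$ be outputs of memoryless channels with input $X$. If $(Q,T)-X^m-(Y'^m,Y''^m)$, then
\[
I(T;Y'^m|Q)\le I(T;Y''^m|Q)+mC_s(Y',Y'').
\]
If $T=X^m$ and $Y''$ is more capable than $Y'$, the last term can be omitted.
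\end{lemm}

\begin{IEEEproof}
Replace $Y'_j$ by $Y''_j$, one position at a time. If $O$ denotes the current outputs in the other positions, the mutual information drops by $I(T;Y'_j|QO)-I(T;Y''_j|QO)$. This is at most $C_s(Y',Y'')$, since $(Q,O,T)-X_j-(Y'_j,Y''_j)$. If $T=X^m$, it equals $I(X_j;Y'_j|QO)-I(X_j;Y''_j|QO)$, which is nonpositive when $Y''$ is more capable.
\end{IEEEproof}

\subsubsection*{Replacing Eve}
Take a code with a public link. Let $\bar P$ be the average of the laws of $X_1,\dots,X_m$. Generate $Z'^m$ memorylessly from $(X^m,Y^m)$. Let $M$ be everything sent on the public link, and put $S=(M,Z'^m)$. Lemma~\ref{lem:replace}, with $T=A^n$ and $Q=(E^n,M)$, gives
\begin{equation}\label{eq:o0}
H(A^n|E^nMZ^m)\le H(A^n|E^nS)+mC_s(Z',Z).
\end{equation}
For a deterministic encoder, $I(A^n;Z^m|Q)=I(X^m;Z^m|Q)$, and likewise for $Z'$. The last term of~\eqref{eq:o0} can then be omitted if $Z$ is more capable than $Z'$.

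\subsubsection*{Distortion at Bob}
Define
\[
U_i=(S,B_{i+1}^n,E^{i-1}),\qquad V_i=(U_i,Y^m,A^{i-1},B^{i-1}).
\]
Then $U_i-V_i-A_i-(B_i,E_i)$, and Bob's $i$-th estimate is a function of $(V_i,B_i)$.

\subsubsection*{Equivocation Rate at Eve}
Given $(A_{i+1}^n,E_{i+1}^n)$, the block $B_{i+1}^n$ is independent of $(A_i,E^i,S)$. Hence
\begin{equation}\label{eq:o1}
H(A^n|E^nS)=\sum_iH(A_i|A_{i+1}^nB_{i+1}^nE^nS)\le\sum_iH(A_i|U_iE_i).
\end{equation}
For a second estimate, write
\[
H(A^n|E^nS)=I(A^n;Y^m|B^nS)+H(A^n|B^nY^mS)+\big[I(A^n;B^n|S)-I(A^n;E^n|S)\big].
\]
The first term is at most
\[
I(X^m;Y^m|Z'^m)\le\sum_jI(X_j;Y_j|Z'_j)\le mI_{\bar P}(X;Y|Z'),
\]
because the channel is memoryless and $I_P(X;Y|Z')$ is concave in $P$. The second term equals $\sum_iH(A_i|V_iB_i)$. Indeed, given $(A^{i-1},B^{i-1})$, the block $E^{i-1}$ is independent of the other variables involved. For the third term, telescoping gives
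\[
H(B^n|S)-H(E^n|S)=\sum_i\big[H(E^{i-1}B_i^n|S)-H(E^iB_{i+1}^n|S)\big]=\sum_i\big[H(B_i|U_i)-H(E_i|U_i)\big].
\]
That term is therefore $\sum_i[I(A_i;B_i|U_i)-I(A_i;E_i|U_i)]$. Adding the three terms, we get
\begin{equation}\label{eq:o2}
H(A^n|E^nS)\le\sum_i\big[H(A_i|U_iE_i)-I(V_i;A_i|U_iB_i)\big]+mI_{\bar P}(X;Y|Z').
\end{equation}

\subsubsection*{End of Proof}
Include a uniform time index in $U$ and $V$. If the code has distortion $D'$, then~\eqref{eq:o1} and~\eqref{eq:o2} give
\[
\frac1nH(A^n|E^nS)\le\Phi\Big(\frac mnI_{\bar P}(X;Y|Z'),D'\Big).
\]
Take codes approaching $(k,D,\Dp_W(k,D))$, and a subsequence along which $\bar P$ converges to some $P$. This limit does not depend on $Z'$. The theorem follows from~\eqref{eq:o0}, since $\Phi$ is monotone and upper semicontinuous. \hfill$\blacksquare$

%==============================================================================
\section{Proof of Theorem~\ref{th:value} (Key Value)}
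\label{sec:p3}

If $Z$ is less noisy than $Z'$, then $C_s(Z',Z)=0$. Theorem~\ref{th:outer} and the upper semicontinuity of $\Phi$ thus give $\kappa\le\Gn$ and $\kappa_{\det}\le\Gc$. Also, $\kappa_{\det}\le\kappa$.

It remains to find, for each $0\le\gamma<\Gc$, a source on which uncoded transmission beats $\Phi(\gamma,D)$. As in Blackwell's theorem~\cite{blackwell}, a separating hyperplane provides the distortion measure. Here it also provides the side information of Eve.

The infimum in the definition of $\Gc$ is a nonnegative concave function of $P$. We may therefore fix a law $P$ of full support at which it exceeds $\gamma$. Write $r^*(x,y)=P(x)p(y|x)$.

\subsubsection*{Linearization}
Consider any $(U,X,\hat Y)$, with $X\sim P$ and $\hat Y$ in the alphabet of $Y$. The conditional law $r$ of $(X,\hat Y)$ given $U$ is a random point of a simplex. Let $\mu$ be its distribution. Then $(X,\hat Y)$ has law $\bar r(\mu)=\int r\,d\mu$, and $I(X;\hat Y|U)=\int\iota(r)\,d\mu$, where $\iota(r)$ is the mutual information under $r$. For any input law $P'$, the channel $p(u|x)$ has mutual information
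\[
\mathcal I_{P'}(\mu)=H(P')-\int g_{P'}(r)\,d\mu,\qquad g_{P'}(r)=\sum_xv_x\log\frac{\sum_{x'}v_{x'}}{v_x},\qquad v_x=\frac{P'(x)}{P(x)}\sum_yr(x,y).
\]
The functions $\iota$ and $g_{P'}$ are continuous, and $g_{P'}$ is concave.

Let $\cK$ be the set of all Borel probability measures $\mu$ on the simplex such that $\bar r(\mu)$ has first marginal $P$ and $\int\iota\,d\mu\le\gamma$. This set is nonempty, convex and weakly compact.

\subsubsection*{Separation}
No $\mu\in\cK$ satisfies
\begin{equation}\label{eq:infeasible}
\bar r(\mu)=r^*\qquad\text{and}\qquad\mathcal I_{P'}(\mu)\le I_{P'}(X;Z)\ \text{ for all }P'.
\end{equation}
Suppose that one did. Partition the simplex into finitely many small cells, and move the mass of each cell to its barycenter. This preserves $\bar r$. By concavity, it increases no $\mathcal I_{P'}$. By uniform continuity, it changes $\int\iota\,d\mu$ as little as we wish. The resulting measure defines a finite auxiliary receiver $Z'$, with $Z$ more capable than $Z'$, for which $I_P(X;Y|Z')$ exceeds $\gamma$ by an arbitrarily small amount at most. This contradicts the choice of $P$.

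By compactness, \eqref{eq:infeasible} already has no solution for finitely many laws $P_1,\dots,P_l$. The image of $\cK$ under
\[
\mu\mapsto\Big(\bar r(\mu)-r^*,\ \big(\mathcal I_{P_j}(\mu)-I_{P_j}(X;Z)\big)_{j\le l}\Big)
\]
is thus a compact convex set disjoint from the closed cone $\{0\}\times(-\infty,0]^l$. Strict separation gives a function $d(x,y)$, weights $w_j\ge0$ and a number $\xi>0$ such that
\begin{equation}\label{eq:sep}
\sum_{x,y}d(x,y)\big(\bar r(\mu)-r^*\big)(x,y)+\sum_jw_j\big(\mathcal I_{P_j}(\mu)-I_{P_j}(X;Z)\big)\ge\xi\qquad\text{for all }\mu\in\cK .
\end{equation}
Adding a constant makes $d$ nonnegative. After rescaling $(d,w,\xi)$, we may also assume that $\sum_jw_jP_j(x)\le P(x)$ for all $x$.

\subsubsection*{End of Proof}
Let $A\sim P$, and let $B$ be constant. Let $E$ be either an index $j$, with $\Pr\{A=x,E=j\}=w_jP_j(x)$, or, with the remaining probability, a marked copy of $A$. Then
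\[
I(A;U|E)=\sum_jw_jI_{P_j}(A;U)\qquad\text{whenever }U-A-E .
\]
Use $d$ as the distortion measure. Uncoded transmission, with $X=A$ and $\hat A=Y$, achieves $D=\sum d\,r^*$ and $\Delta=H(A|E)-\sum_jw_jI_{P_j}(X;Z)$.

Now take any $(U,V,\hat A)$ with distortion at most $D$ and $I(V;A|U)\le\gamma$. The triple $(U,A,\hat A(V))$ defines some $\mu\in\cK$, for which the first sum in~\eqref{eq:sep} is nonpositive. Hence $H(A|UE)\le\Delta-\xi$. By Lemma~\ref{lem:bracket}, $\Phi(\gamma,D)\le\Delta-\xi$. \hfill$\blacksquare$

%==============================================================================
\section{Application Example and Discussion}
\label{sec:example}

The alphabets in Theorem~\ref{th:twin} are large, but a strict gap already appears with a binary input. Let Bob's channel be a binary erasure channel with erasure probability $\beta$. Let Eve's be a binary symmetric channel (BSC) with crossover probability $\zeta\in(0,1/2)$. Her output is degraded if and only if $\beta\le2\zeta$, and Bob's is less noisy if and only if $\beta\le4\zeta(1-\zeta)$~\cite{nair}. Throughout the less noisy range, $I_P(X;Y)-I_P(X;Z)$ is concave in $P$, and its maximum is the secrecy capacity~\cite{vandijk}. By symmetry, $C_s=h_2(\zeta)-\beta$ there.

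For $w\in(0,1/2]$, put $\lambda(w)=\ln\frac{1-w}w$ and $\psi(w)=(1-2w)\lambda(w)$. In this section, $\KL(w\|t)$ is the binary relative entropy in nats. Call $t\in(\zeta,1/2]$ \emph{admissible} if
\begin{equation}\label{eq:adm}
\KL(\zeta\|t)\ge a_t\,\psi(\zeta),\qquad\text{where }a_t=\frac{\lambda(\zeta)-\lambda(t)}{2\big(\lambda(\zeta)+\sinh\lambda(\zeta)\big)} .
\end{equation}

\begin{prop}\label{prop:binary}
For this channel:
\begin{enumerate}
\item[(a)] if $\beta\le2\zeta$, then $\kappa=C_s$;
\item[(b)] if $2\zeta<\beta\le4\zeta(1-\zeta)$, then $\kappa>C_s$;
\item[(c)] if $2\zeta\le\beta<1$ and $\zeta/\beta$ is admissible, then
\[
\kappa=h_2(\zeta)-\beta\,h_2(\zeta/\beta).
\]
For every $\zeta$, this applies to all $\beta$ in a right neighborhood of $2\zeta$.
\end{enumerate}
\end{prop}

\begin{IEEEproof}
For (a), Proposition~\ref{prop:special} gives $\kappa\le C_s$. Conversely, $\Gc\ge\max_P[I_P(X;Y)-I_P(X;Z)]=C_s$, because $I(X;Y|Z')\ge I(X;Y)-I(X;Z')$.

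For the upper bound in (c), let $Z'=Y$ if $Y$ is not erased. Otherwise, let $Z'$ be the output of a BSC$(\zeta/\beta)$ with input $X$. Then $X\mapsto Z'$ is a BSC$(\zeta)$. By concavity and symmetry, $I_P(X;Y|Z')$ is largest for uniform $P$, where it equals $h_2(\zeta)-\beta h_2(\zeta/\beta)$. This bounds $\Gn$.

We now bound $\Gc$ from below, working in nats. Let $X$ be uniform, and let $Z$ be more capable than $Z'$. Given $Z'$, let $w\le1/2$ be the probability of the less likely input, and $e$ the probability that $Y$ is erased. Differentiate $I_P(X;Z')\le I_P(X;Z)$ at the two deterministic input laws. Each of the two relative entropies between the rows of $p(z'|x)$ is then at most that of the BSC. Adding them gives
\begin{equation}\label{eq:psi}
\bE\,\psi(w)\le\psi(\zeta).
\end{equation}
In particular, $w>0$ almost surely.

Fix $z'$ and $s\in(0,1/2]$. On an erasure, bound the entropy of $X$ by its cross-entropy with the law giving mass $s$ to the less likely input. The joint probability of that input and an erasure is at most $w$, so $H(X|Y,Z'=z')\le e\ln\frac1{1-s}+w\lambda(s)$. Equivalently,
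\[
I(X;Y|Z'=z')\ge(1-e)\ln\frac1{1-s}-\KL(w\|s).
\]
Choose $s=\max(w,t)$, and put $f(w)=\KL(w\|\max(w,t))$. Averaging gives
\begin{equation}\label{eq:low}
I(X;Y|Z')\ge(1-\beta)\ln\frac1{1-t}-\bE f(w).
\end{equation}

We claim that $f-a_t\psi$ is maximal at $w=\zeta$ when $t$ is admissible. Use $\lambda=\lambda(w)\in[0,\infty)$ as the variable. We have
\[
\frac{df}{d\psi}=\frac{[\lambda-\lambda(t)]_+}{2(\lambda+\sinh\lambda)} .
\]
The derivative of $f-a_t\psi$ therefore has the sign of $\lambda-\lambda(t)-2a_t(\lambda+\sinh\lambda)$. This function is strictly concave, nonpositive at $0$, and zero at $\lambda(\zeta)$. Denote its zeros by $\lambda_1\le\lambda_2$. Starting from the value $0$, the function $f-a_t\psi$ strictly decreases up to $\lambda_1$, increases up to $\lambda_2$, and then decreases. By~\eqref{eq:adm}, it is nonnegative at $\lambda(\zeta)>0$. Hence $\lambda(\zeta)=\lambda_2$, and the claim follows.

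With~\eqref{eq:psi}, the claim gives $\bE f(w)\le\KL(\zeta\|t)$. By~\eqref{eq:low}, every admissible $t$ then satisfies
\[
\Gc\ge\Lambda(t):=(1-\beta)\ln\frac1{1-t}-\KL(\zeta\|t).
\]
For $t=\zeta/\beta$, this matches the upper bound.

For $t=1/2$, the slope $df/d\psi$ is strictly decreasing, so~\eqref{eq:adm} holds strictly. By continuity, all $t$ close to $1/2$ are admissible. This completes (c). In the range of (b), $\Lambda(1/2)$ is $C_s$ in nats, and $\Lambda'(1/2)=2(2\zeta-\beta)<0$. Taking $t$ slightly below $1/2$ proves (b).
\end{IEEEproof}

For instance, $\zeta=0.01$ and $\beta=0.039$ lie in the less noisy range and satisfy~\eqref{eq:adm}. Here $C_s\approx0.0418$ and $\kappa\approx0.0488$ bits. Within the less noisy range of this family, the Markov chain can thus be imposed for all sources exactly when the channel is degraded.

\subsection*{Scope of the results}

Theorem~\ref{th:twin} is a worst-case statement, with a distortion measure designed for the channel. It does not quantify the loss for any particular classical distortion measure, and it does not show the hybrid scheme of~\cite{vpsj} to be suboptimal. The public link runs from Alice to Bob only. Finally, the general region is not characterized here, and we do not know whether $\kappa=\Gn$ for all channels when stochastic encoders are allowed.

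%==============================================================================
\end{document}
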